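\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Short proofs and a correction for the Han--Huang theorems on parametric fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-6mm}
\begin{center}
\begin{minipage}{0.92\textwidth}
{\bf Abstract.} Han and Huang stated that the fixed points of a rotund set-valued mapping on a compact convex set are lower semicontinuous under perturbations that have nonempty closed convex values and are continuous at the reference parameter. When the unperturbed fixed point is unique, their proof tacitly assumes that the nearby problems are solvable. We show that this assumption cannot be omitted. With it, we give a short proof of the theorem, valid in every normed space, from the fact that a convex set meeting every open orthant contains the origin. We also give a short proof of their theorem on approximate solutions with positive tolerance for mappings with convex graph. That proof uses no fixed point theorem and works on bounded convex sets.
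\end{minipage}
\end{center}

\section{Introduction}

Several stability theorems for parametric quasi-equilibrium problems take as a hypothesis that the fixed point set of the constraint mapping is lower semicontinuous in the parameter; see \cite{AK1,AK2,AK3}. Han and Huang \cite[Theorem 3.1]{HH} proposed rotundity of the unperturbed mapping as a sufficient condition. Their argument passes to Hausdorff lower semicontinuity and then applies a case of R{\aa}dstr\"om's cancellation law \cite{Rad}, which they prove by means of nearest points in a reflexive Banach space. For mappings with convex graph they also treated approximate solutions \cite[Theorem 3.2]{HH}, using the Kakutani--Fan--Glicksberg theorem. We know of no later proof of either result, and we ask how much of this machinery is needed.

Our aim is to prove both theorems without any of it. For the first and principal theorem, the observation is that a rotund mapping on a compact set can have two fixed points only in a finite-dimensional space. There it suffices to apply the definition of lower semicontinuity to finitely many open orthants. For the second theorem, an average along an orbit replaces the fixed point theorem.

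One correction is unavoidable. Read literally, \cite[Theorem 3.1]{HH} is false (Example \ref{ex}). When the unperturbed solution is unique, the proof in \cite{HH} selects solutions of the perturbed problems, and these need not exist. We assume their existence explicitly, in that case only. The assumption is also necessary in that case, so Theorem \ref{t1} below covers every instance in which the original statement is true.

Section 2 fixes the notation and recalls two textbook facts. Section 3 contains the proofs and the counterexample. Section 4 checks that the solvability assumption holds in both settings where \cite{HH} applies the theorem.

\section{Preliminaries}

In what follows, $\Lambda$ is a metric space, $X$ is a real normed space, $A\subseteq X$ is nonempty, and $T:A\times\Lambda\to 2^A$ is a set-valued mapping. The parametric fixed point problem is
\begin{center}
(PFPP)\quad find $x\in A$ with $x\in T(x,\lambda)$.
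\end{center}
For $\lambda\in\Lambda$ and $\varepsilon\ge 0$, its solution set and approximate solution set are
$$
S(\lambda)=\{x\in A: x\in T(x,\lambda)\},\qquad
E(\lambda,\varepsilon)=\{x\in A: d(x,T(x,\lambda))\le\varepsilon\},
$$
where $d(x,D)=\inf_{y\in D}\|x-y\|$. We fix $\lambda_0\in\Lambda$ and write
$$
G=\{(x,y)\in A\times A: y\in T(x,\lambda_0)\}.
$$

\begin{definition}
A set-valued mapping $\Phi$ between metric spaces is
\begin{itemize}
\item[(i)] \emph{upper semicontinuous} (u.s.c.) at $u_0$ if each open set containing $\Phi(u_0)$ contains $\Phi(u)$ for all $u$ near $u_0$;
\item[(ii)] \emph{lower semicontinuous} (l.s.c.) at $u_0$ if each open set meeting $\Phi(u_0)$ meets $\Phi(u)$ for all $u$ near $u_0$;
\item[(iii)] \emph{continuous} at $u_0$ if both (i) and (ii) hold.
\end{itemize}
\end{definition}

\begin{definition}[\cite{HH}]
The mapping $T(\cdot,\lambda_0)$ is \emph{convex} if $G$ is convex. It is \emph{rotund} if, in addition, whenever $(x_1,y_1),(x_2,y_2)\in G$ satisfy $x_1\ne x_2$ and $y_1\ne y_2$, the open segment between them contains a point outside the boundary of $G$, that is, a point of $\operatorname{int}G$. As in \cite{HH}, boundary and interior are taken in $X\times X$.
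\end{definition}

Section 3 uses only the first of the following two facts. The second is needed only in Section 4.

\begin{lemma}[Riesz; see {\cite[Theorems 1.21 and 1.22]{Rud}}]\label{riesz}
A real normed space in which some point has a compact neighborhood is linearly homeomorphic to $\mathbb{R}^m$ for some $m$.
\end{lemma}

\begin{lemma}[Kakutani \cite{Kak41}]\label{kak}
Let $K\subseteq\mathbb{R}^N$ be nonempty, compact and convex. Every u.s.c.\ mapping $K\to 2^K$ with nonempty closed convex values has a fixed point.
\end{lemma}

\section{The main results}

The \emph{open orthants at} $z\in\mathbb{R}^m$ are the $2^m$ sets
$$
\{y\in\mathbb{R}^m:\sigma_i(y_i-z_i)>0 \text{ for } i=1,\dots,m\},\qquad \sigma\in\{-1,1\}^m.
$$

\begin{lemma}\label{orth}
A convex set $C\subseteq\mathbb{R}^m$ that meets every open orthant at $z$ contains $z$.
\end{lemma}

\begin{proof}
We may take $z=0$. The case $m=1$ is clear. For $m>1$, join two points of $C$ lying in orthants that differ only in the last sign. The segment crosses the hyperplane $y_m=0$, and the first $m-1$ signs are constant along it. So the convex set $C\cap\{y_m=0\}$ meets every open orthant at $0$ in $\mathbb{R}^{m-1}$, and it contains $0$ by induction.
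\end{proof}

\begin{theorem}\label{t1}
Let $A$ be a nonempty compact convex subset of a normed space $X$. Suppose that $T$ has nonempty closed convex values, that $T$ is continuous at each point of $A\times\{\lambda_0\}$, and that $T(\cdot,\lambda_0)$ is rotund. If $S(\lambda_0)$ is a singleton, suppose also that
\begin{equation}\tag{N}\label{N}
S(\lambda)\ne\emptyset\quad\text{for all $\lambda$ near $\lambda_0$.}
\end{equation}
Then $S$ is l.s.c.\ at $\lambda_0$.
\end{theorem}

\begin{proof}
If not, there are $x_0\in S(\lambda_0)$, an open ball $V$ about $x_0$, and $\lambda_n\to\lambda_0$ with $S(\lambda_n)\cap V=\emptyset$ for all $n\ge1$.

The set $S(\lambda_0)$ has a point other than $x_0$. Otherwise \eqref{N} and compactness give, along a subsequence, points $x_n\in T(x_n,\lambda_n)$ converging to some $\bar x\in A\setminus V$. Upper semicontinuity yields $d(x_n,T(\bar x,\lambda_0))\to0$, so $\bar x$ lies in the closed set $T(\bar x,\lambda_0)$ and is such a point after all.

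Since $G$ is convex, so is $S(\lambda_0)$, which therefore has a point $x'\ne x_0$ in $V$. Rotundity, applied to $(x_0,x_0)$ and $(x',x')$, gives $z\in V$ with $(z,z)\in\operatorname{int}G$. Thus $T(z,\lambda_0)$ is a compact neighborhood of $z$, and by Lemma \ref{riesz} we may identify $X$ with $\mathbb{R}^m$.

This neighborhood meets each of the $2^m$ open orthants at $z$. By lower semicontinuity, so does the convex set $T(z,\lambda_n)$ for large $n$. Lemma \ref{orth} gives $z\in T(z,\lambda_n)$. Hence $z\in S(\lambda_n)\cap V$, a contradiction.
\end{proof}

\begin{remark}
If $S(\lambda_0)$ is a singleton and $S$ is l.s.c.\ at $\lambda_0$, then \eqref{N} follows by applying the definition to the open set $X$. So the added assumption excludes only cases in which the conclusion is false. If $S$ is regarded as defined only where (PFPP) is solvable, one takes that set of parameters as $\Lambda$, and \eqref{N} is automatic. The other hypotheses are those of \cite[Theorem 3.1]{HH}, except that $X$ need not be reflexive or complete and $\Lambda$ need not be a normed space.
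\end{remark}

\begin{remark}
The limit argument for $\bar x$ and the use of rotundity to find an interior point $(z,z)$ come from \cite{HH}. The simplification lies in the main step, the proof that $z$ remains a fixed point. The orthants remove the need for the uniform Hausdorff estimate, the cancellation law and the existence of nearest points.

Lemma \ref{orth} is folklore. The persistence of interior points for l.s.c.\ convex-valued mappings in finite dimensions is also classical; see \cite[Theorem 5.9]{RW}, and \cite{Klo,LS} for related results in normed spaces. We claim no novelty for these facts, and the proof above invokes none of those references.
\end{remark}

The next result contains \cite[Theorem 3.2]{HH}, where $A$ is also required to be compact and $T(\cdot,\lambda_0)$ to be u.s.c.\ with closed values.

\begin{theorem}\label{t2}
Let $A$ be a nonempty bounded convex subset of a normed space $X$, and let $\varepsilon_0>0$. Suppose that $T(\cdot,\lambda_0)$ is convex with nonempty values, and that $T(x,\cdot)$ is l.s.c.\ at $\lambda_0$ for each $x\in A$. Then $E$ is l.s.c.\ at $(\lambda_0,\varepsilon_0)$.
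\end{theorem}

\begin{proof}
Let $x_0\in E(\lambda_0,\varepsilon_0)$ and let $V$ be a neighborhood of $x_0$. Since $G$ and the norm are convex, the function
$$
g(x)=d(x,T(x,\lambda_0))=\inf\{\|x-y\|:(x,y)\in G\}
$$
is convex on $A$. Choose $x_k\in T(x_{k-1},\lambda_0)$ for $k=1,2,\dots$. The average $(p,q)=\frac1n\sum_{k=1}^n(x_{k-1},x_k)$ lies in $G$. As $A$ is bounded, we can fix $n$ so large that
$$
g(p)\le\|p-q\|=\frac{\|x_0-x_n\|}{n}<\varepsilon_0 .
$$
For small $t>0$ the point $z=(1-t)x_0+tp$ lies in $A\cap V$, and $g(z)<\varepsilon_0$ by convexity. Fix $r$ with $g(z)<r<\varepsilon_0$. The open ball of radius $r$ about $z$ meets $T(z,\lambda_0)$, so it meets $T(z,\lambda)$ for all $\lambda$ near $\lambda_0$. For these $\lambda$ and all $\varepsilon>r$ we have $z\in E(\lambda,\varepsilon)\cap V$.
\end{proof}

\begin{remark}
The idea of moving $x_0$ towards a point of smaller residual is taken from \cite{HH}, where that point is supplied by the Kakutani--Fan--Glicksberg theorem. The averaging is the familiar device from the proof of the Markov--Kakutani theorem \cite{Kak38}.
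\end{remark}

We close the section by showing that \eqref{N} does not follow from the other hypotheses of Theorem \ref{t1}.

\begin{example}\label{ex}
Take $X=\Lambda=\mathbb{R}$, $A=[0,1]$, $\lambda_0=0$ and
$$
T(x,\lambda)=
\begin{cases}
[\,x^2/2,\; x-x^2/2\,], & 0<x\le 1,\\[2pt]
\{\min(|\lambda|,1)\}, & x=0.
\end{cases}
$$
The values are nonempty closed convex subsets of $A$, and
$$
G=\{(x,y): 0\le x\le 1,\ x^2/2\le y\le x-x^2/2\}.
$$
The lower bound for $y$ is strictly convex and the upper bound is strictly concave. Hence $G$ is convex, and the midpoint of two points of $G$ with different first coordinates satisfies all four inequalities strictly. So $T(\cdot,0)$ is rotund.

Near $(x,0)$ with $x>0$, the values of $T$ are intervals with continuous endpoints. Also $T(0,0)=\{0\}$, and $\emptyset\ne T(x,\lambda)\subseteq[0,\max(x,|\lambda|)]$ for all $(x,\lambda)$. Thus $T$ is continuous at each point of $A\times\{0\}$, and every hypothesis stated in \cite[Theorem 3.1]{HH} holds.

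No $x>0$ is a fixed point, because $x>x-x^2/2$. Therefore $S(0)=\{0\}$ and $S(\lambda)=\emptyset$ for $\lambda\ne0$, so $S$ is not l.s.c.\ at $0$.
\end{example}

\section{Applications}

Han and Huang apply their Theorem 3.1 to two mappings. We verify that Theorem \ref{t1} gives the lower semicontinuity of both under their assumptions.

\subsection{The response mapping of a generalized Stackelberg problem}

In \cite[Section 4.1]{HH}, the strategy sets are $K_1,K_2\subseteq\mathbb{R}^N$, with $K_2$ nonempty, compact and convex. The mapping $T:K_2\times K_1\to2^{K_2}$ is continuous with nonempty closed values, and $T(\cdot,x)$ is rotund for each $x\in K_1$. The follower's response set is
$$
R(x)=\{y\in K_2: y\in T(y,x)\}.
$$
Rotundity makes the values of $T$ convex, so every $R(x)$ is nonempty by Lemma \ref{kak}. Thus \eqref{N} holds, and Theorem \ref{t1} with $A=K_2$ and $\Lambda=K_1$ shows that $R$ is l.s.c.\ on $K_1$.

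\subsection{The feasible set of a parametric vector quasi-equilibrium problem}

In \cite[Theorems 4.1--4.4]{HH}, the set $D\subseteq X$ is nonempty, compact and convex. The constraint mapping $K:D\times\Lambda\to2^D$ has nonempty closed convex values and is continuous at each point of $D\times\{\lambda_0\}$, and $K(\cdot,\lambda_0)$ is rotund. To apply the results of \cite{AK1}, one needs the lower semicontinuity at $\lambda_0$ of
$$
H(\lambda)=\{x\in D: x\in K(x,\lambda)\}.
$$
A standing assumption of \cite[Section 4.2]{HH} is that the quasi-equilibrium problems have solutions for all parameters near the reference one. These solutions belong to $H(\lambda)$ by definition. So \eqref{N} holds, and Theorem \ref{t1} shows that $H$ is l.s.c.\ at $\lambda_0$.

\end{document}
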